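\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,bm}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\tO}{\widetilde O}
\newcommand{\re}{\operatorname{Re}}

\title{Work-Efficient Time Parallelism for Local Linear Time-Invariant Schemes: Stability Suffices in Two Dimensions, Damping in Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block $\alpha$-circulant parallel-in-time iteration converges robustly for every stable time-integrator. This does not by itself give a speedup, because for waves each iteration requires Helmholtz-like solves whose absorption tends to zero as the time window grows. We bound the total cost, including these solves. We consider $N$ steps of a linear scheme on $m$ grid points, with a bounded stencil, time-independent coefficients and a well-conditioned implicit part. The coefficients may vary arbitrarily in space. In two dimensions, every such scheme that is stable can be solved to any tolerance with work $mN$ and parallel depth $N^{1/2}$, up to logarithmic factors. Fast matrix multiplication lowers the depth to $N^{0.272}$. In three dimensions the same work and depth $N^{1-\min\{\gamma,1/3\}}$ suffice if the one-step matrix also satisfies $\|S^{n+1}-S^n\|=O(n^{-\gamma})$. Without this damping we obtain depth $N^{p/(p+1)}$ for A-stable methods of order $p\ge2$ on accretive problems with regular data, at the accuracy of the time discretization. For the periodic acoustic wave equation with a rough coefficient of bounded contrast and $\Delta t$ comparable to the mesh size, the depth is polylogarithmic for integrators with dissipation of order at most four in two dimensions, and of order two in three dimensions. The algorithms are deterministic, and costs are counted in exact arithmetic.
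\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}\label{sec1}
This paper concerns the cost of a parallel-in-time (PinT) solution of
\begin{equation}\label{ode}
y'+Ay=g,\qquad 0<t<T,
\end{equation}
where $A$ is a finite difference or finite element matrix on a grid of $m$ points in dimension $d\in\{2,3\}$. The cases we have in mind have no physical diffusion:
\begin{itemize}
\item acoustic, elastic and electromagnetic waves in media that vary on the scale of the mesh;
\item the Schr\"odinger equation with a rough potential;
\item transport equations discretized by centered differences.
\end{itemize}
A time-integrator with step $\Delta t=T/N$ leads to a recurrence
\begin{equation}\label{scheme}
y_n=Sy_{n-1}+b_n,\quad n=1,\dots,N,\qquad S=Q^{-1}P,
\end{equation}
with sparse $P$ and $Q$. We move the initial value into $b_1$ and set $y_0=0$. For a Runge--Kutta (RK) method with stability function $\mathcal R(z)=\mathsf p(z)/\mathsf q(z)\approx e^{-z}$, written in lowest terms, $P=\mathsf p(\Delta tA)$ and $Q=\mathsf q(\Delta tA)$. Multistep methods take the form \eqref{scheme} after stacking consecutive levels.

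We measure an algorithm by its \emph{work}, the number of arithmetic operations, and its \emph{depth}, the length of the longest chain of dependent operations. Time stepping has work of order at least $mN$ and depth at least $N$. The aim of time parallelization is to make the depth much smaller than $N$ while the work stays close to $mN$.

Diagonalization in time goes back to Maday and R{\o}nquist \cite{MR08}, and its iterative form to \cite{MPW18,GW19}. On a window of $L$ steps, write \eqref{scheme} as $\mathcal K\bm u=\bm b$ and define
\begin{equation}\label{KP}
\mathcal K=I-B\otimes S,\qquad \mathcal P_\alpha=I-C(\alpha)\otimes S.
\end{equation}
Here $B$ is the $L\times L$ lower shift, and $C(\alpha)$ is $B$ with $\alpha$ added in the upper right corner. The iteration is
\begin{equation}\label{iter}
\bm u^{k+1}=\bm u^k+\mathcal P_\alpha^{-1}(\bm b-\mathcal K\bm u^k),\qquad \bm u^0=0 .
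\end{equation}
A scaled fast Fourier transform (FFT) of condition number at most $1/\alpha$ diagonalizes $C(\alpha)$. It reduces the action of $\mathcal P_\alpha^{-1}$ to $L$ independent systems
\begin{equation}\label{shift}
(Q-\lambda_jP)v_j=Qf_j,\qquad \lambda_j=\alpha^{1/L}e^{2\pi{\rm i}j/L},\quad j=0,\dots,L-1.
\end{equation}
Wu, Zhou and Zhou \cite{WZZ} proved that \eqref{iter} contracts by $\alpha/(1-\alpha)$ for every stable one-step method. They left open how to solve \eqref{shift} efficiently. For waves these are Helmholtz problems with absorption as small as $1/L$, whereas the multigrid theory of \cite{CG17} needs a shift whose imaginary part is comparable to its real part. The experiments in \cite{asQ} confirm that these solves must be accounted for when predicting performance. A bound on the number of outer iterations therefore leaves the main question unanswered: \textit{does stability give a growing speedup at nearly the work of time stepping, once the shifted systems are paid for?}

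The rigorous bounds of this type that we know for waves in $d\ge2$ use special structure of the medium. For constant stencils, the FFT in space gives small work and depth \cite{Ahmad}. For smooth coefficients, large steps can be taken in a wave-packet frame \cite{DY09}. Multigrid reduction in time has been made effective for one-dimensional hyperbolic systems, but is reported to degrade as the impedance becomes more complicated \cite{DFKS}. Closest to our approach, Haut, Babb, Martinsson and Wingate \cite{HBMW} factor a family of shifted matrices once and reuse the factors for many large steps. Such global factorizations are too expensive in the basic regime $N\asymp m^{1/d}$, in which a wave crosses the domain a bounded number of times. With classical elimination, a single nested dissection factorization \cite{George} already costs as much as the entire sequential simulation for $d=2$, and more for $d=3$.

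We answer the question affirmatively in two dimensions, and with an additional hypothesis in three. All our results assume time-independent $P$ and $Q$ with bounded stencils, a well-conditioned $Q$, and stability in some Hilbert norm (Assumption \ref{ass1}). No spatial smoothness is assumed. Let $\omega\in(2,3]$ be such that $k\times k$ matrices can be multiplied with work $O(k^\omega)$ and depth $O(\log k)$. Ordinary multiplication gives $\omega=3$, and $\omega=2.372$ is admissible \cite{VXXZ}. With $\tO$ hiding logarithmic factors, we solve \eqref{scheme} to any tolerance with
\begin{equation}\label{main}
\text{work }\ \tO(mN)\qquad\text{and}\qquad\text{depth }\ \tO(N^{\sigma}),
\end{equation}
where $\sigma$ is as follows.
\begin{center}\small
\begin{tabular}{cllll}
\hline
$d$ & additional hypothesis & $\sigma$ for $\omega=3$ & $\sigma$ for $\omega=2.372$ & Theorem\\
\hline
2 & none & $1/2$ & $0.272$ & \ref{thm:2d}\\
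2 & damping, $\gamma=1/2$ & $1/4$ & $0$ & \ref{thm:damp}\\
3 & damping, any $\gamma>0$ & $1-\min\{\gamma,1/3\}$ & $1-\min\{\gamma,0.573\}$ & \ref{thm:damp}\\
2 & acoustics, $r\le2$ & $0$ & $0$ (even for $r\le4$) & \ref{thm:wave}\\
3 & acoustics, $r=1$ & $0$ & $0$ & \ref{thm:wave}\\
3 & acoustics, $r=2$ & $5/9$ & $0.236$ & \ref{thm:wave}\\
\hline
\end{tabular}
\end{center}
``Damping'' means $\|S^{n+1}-S^n\|=O(n^{-\gamma})$. It can come from the time-integrator alone: for accretive $A$, it holds for Radau IIA methods of every order. ``Acoustics'' means the periodic wave equation with bounded contrast and $\Delta t$ comparable to the mesh size, discretized by an A-stable method with dissipation of order $2r$ (Assumption \ref{ass3}). For undamped schemes in three dimensions we prove less. Theorem \ref{thm:3d} gives \eqref{main} with $\sigma<1$ and an error that depends on the regularity of the data.

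Three observations drive the proofs. First, stability confines the inverse of each matrix in \eqref{shift} to distance $\tO(L)$, so only patches of that size need to be factored. Second, for $d=3$ one such solve costs about as much as $L$ time steps, and after filtering, polylogarithmically many of the shifts suffice to advance $L$ steps. Third, for the acoustic equation with a dissipative integrator, the weakly absorbing shifts have long wavelengths and can be treated on a coarse grid. The individual tools are known, and we credit them where they are used. To our knowledge the bounds \eqref{main} are new.

Sections \ref{sec2}, \ref{sec3} and \ref{sec4} develop these three observations in turn. Section \ref{sec5} lists what remains open.

\section{Complexity of iteration \eqref{iter} for stable schemes in two dimensions}\label{sec2}
The grid is $(\mathbb Z/n_x\mathbb Z)^d$, with $m=n_x^d$ sites and the periodic maximum distance. Each site carries $O(1)$ unknowns, possibly none, so nonperiodic domains and quasi-uniform unstructured meshes are included. A matrix has \emph{range} $w$ if it couples only unknowns at distance at most $w$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$. By padding we take $N$ to be a power of two.

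\begin{assumption}\label{ass1}
{\rm(i)} $P$ and $Q$ have range $O(1)$, and $\|P\|,\|Q\|,\|Q^{-1}\|\le C_0$.

{\rm(ii)} There is an invertible matrix $E$ with $\|E\|\|E^{-1}\|\le\Gamma$ such that $\|Sv\|_E\le\|v\|_E$ for all $v$, where $\|v\|_E=\|Ev\|$.
\end{assumption}

The algorithms do not use $E$, and $\Gamma$ enters their cost only through $\log\Gamma$. Under the stability hypothesis of \cite{WZZ}, (ii) holds with $E^{-1}$ the eigenvector matrix of $A$. For implicit methods, (i) amounts to a bounded Courant number.

We use von Neumann's inequality \cite{vN}: for a Hilbert space contraction $S$ and a polynomial $f$, the norm of $f(S)$ is at most $\max_{|s|=1}|f(s)|$. Equivalently, if $A$ is accretive, meaning $\re\langle Av,v\rangle\ge0$, and $f$ is rational and bounded on $\re z\ge0$, then the norm of $f(A)$ is at most $\sup_{y\in\mathbb R}|f({\rm i}y)|$. In particular, Assumption \ref{ass1} holds for every A-stable RK method if $A$ is accretive, has range $O(1)$, and $\|\Delta tA\|=O(1)$.

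For sequences, put $\|\bm u\|_\infty=\max_n\|y_n\|_E$ and $\|\bm b\|_1=\sum_n\|b_n\|_E$. For $0<\varepsilon<1$, an \emph{$\varepsilon$-solution} is a sequence $\widetilde{\bm u}$ with $\|\widetilde{\bm u}-\bm u\|_\infty\le\varepsilon\|\bm b\|_1$, where $\bm u=(y_1,\dots,y_N)$ solves \eqref{scheme}. Set
\[
\Lambda=\log(4mN\Gamma/\varepsilon),\qquad \tO(X)=O(X\Lambda^{O(1)}),\qquad \beta=(d-1)\omega-d>0 .
\]
Operations are exact and have two inputs. The number $\Gamma$ and the constants in the assumptions are known to the algorithm. Scalars that do not depend on the spatial matrices or the data, such as roots of unity, are precomputed.

\begin{theorem}\label{thm:2d}
Let $d=2$, let Assumption \ref{ass1} hold, and fix $\alpha\in(0,1/2)$. For each power of two $L\le N$, iteration \eqref{iter} on $N/L$ consecutive windows can be implemented to give an $\varepsilon$-solution with work $\tO(mN+mL^{\omega-1})$ and depth $\tO(N/L)$. In particular, $L\asymp N^{1/(\omega-1)}$ gives
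\[
\text{work }\ \tO(mN),\qquad\text{depth }\ \tO\big(N^{(\omega-2)/(\omega-1)}\big).
\]
\end{theorem}

The proof uses three lemmas, all valid for $d=2,3$. Call a quantity \emph{moderate} if it is $O(e^{c\Lambda})$ for some fixed $c$. Call an error \emph{negligible} if, for any prescribed $c$, it can be made smaller than $e^{-c\Lambda}$ by changing only the constants in the bounds on cost and range. A moderate multiple of a negligible error is negligible. Since $\Gamma$ is moderate, it does not matter whether a negligible operator error is measured in $\|\cdot\|$ or in $\|\cdot\|_E$.

\begin{lemma}\label{lem:decay}
Under Assumption \ref{ass1}, $Q^{-1}$ and $S$ differ negligibly from matrices $\widetilde Q^{-}$ and $\widetilde S$ of range $O(\Lambda)$ that can be applied with work $\tO(m)$ and depth $\tO(1)$. If $|\lambda|\le1-\delta$ with $\delta\ge1/(2N)$, then $\|(Q-\lambda P)^{-1}\|\le C_0\Gamma/\delta$, and $(Q-\lambda P)^{-1}$ differs negligibly from a matrix of range $\tO(1/\delta)$.
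\end{lemma}

\begin{proof}
The series
\[
Q^{-1}=C_0^{-2}\sum_{k\ge0}(I-C_0^{-2}Q^*Q)^kQ^*
\]
converges with ratio at most $1-C_0^{-4}$. Truncate it after $O(\Lambda)$ terms to get $\widetilde Q^-$, and put $\widetilde S=\widetilde Q^-P$.

Next, $(Q-\lambda P)^{-1}=\sum_{k\ge0}\lambda^kS^kQ^{-1}$ and $\|S^k\|\le\Gamma$. This gives the norm bound and shows that the tail after $O(\Lambda/\delta)$ terms is negligible. In the remaining terms replace $S$ and $Q^{-1}$ by their approximations. The change is negligible because
\[
\|\widetilde S^k-S^k\|_E\le(1+\|\widetilde S-S\|_E)^k-1 .
\]
The resulting matrix has range $O(\Lambda^2/\delta)$.
\end{proof}

The next lemma combines localization, an idea used for single implicit wave steps in \cite{GM24}, with nested dissection \cite{George} in the parallel form of Pan and Reif \cite{PR93}. We use local least-squares problems because principal submatrices of $Q-\lambda P$ may be singular. By a \emph{solver} for $M$ we mean a linear map that differs negligibly from $M^{-1}$ and whose setup and application both have depth $\tO(1)$.

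\begin{lemma}\label{lem:nd}
Let $M$ have range $\tO(1)$ on a grid of $m'\le m$ sites, with known moderate bounds for $\|M\|$ and $\|M^{-1}\|$. Suppose that $M^{-1}$ differs negligibly from a matrix of range $\tO(\rho)$, where $\rho\ge1$ is given. Then $M$ has a solver with setup work $\tO(m'\rho^\beta)$ and application work $\tO(m'\rho^{d-2})$.
\end{lemma}

\begin{proof}
\emph{Localization.} Let $Y$ be the approximation of $M^{-1}$, of range $\rho'=\tO(\rho)$. It is used only in the analysis. Partition the grid into boxes $\Omega$ with sides between $\rho'$ and $2\rho'$, or use one box if the grid is smaller. Let $\chi_\Omega$ be the cutoff to $\Omega$, let $\Omega'$ be the $\rho'$-neighborhood of $\Omega$, and let $M_\Omega$ consist of the columns of $M$ belonging to $\Omega'$. Given $f$, set
\[
v_\Omega=H_\Omega^{-1}M_\Omega^*\chi_\Omega f,\qquad H_\Omega=M_\Omega^*M_\Omega,
\]
and extend $v_\Omega$ by zero. This vector minimizes $\|Mv-\chi_\Omega f\|$ among vectors supported in $\Omega'$, and $Y\chi_\Omega f$ is one such vector. Hence
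\[
\|v_\Omega-M^{-1}\chi_\Omega f\|\le\|M^{-1}\|\,\|M\|\,\|Y-M^{-1}\|\,\|f\| .
\]
There are at most $m$ boxes, so $f\mapsto\sum_\Omega v_\Omega$ differs negligibly from $M^{-1}$. Each site lies in $O(1)$ of the sets $\Omega'$.

\emph{Elimination.} The matrix $H_\Omega$ is a principal submatrix of $M^*M$. It has range $w=\tO(1)$, and its spectrum lies in a known interval $[\mu_-,\mu_+]$ with $\mu_+$ and $1/\mu_-$ moderate. Remove from $\Omega'$ a slab of thickness $w$ at one end in each direction, which cuts all periodic couplings. Bisect the remaining box in each direction by slabs of thickness $w$, and repeat until the sides are $O(w)$. Perform block elimination, starting with the smallest boxes and continuing with the separators from small to large.

The separator of a box of side about $s$ contains $\tO(s^{d-1})$ unknowns. When it is eliminated, it is coupled only to the $\tO(s^{d-1})$ unknowns outside the box and within distance $w$ of it. Its elimination needs one inverse and $O(1)$ products of matrices of this size. Over all $\Omega$ there are $O(m'/s^d)$ such boxes, and the eliminations at one level of the recursion are independent. There are $O(\Lambda)$ levels, and $s=\tO(\rho)$. If an inverse costs $\tO(1)$ matrix products, the depth is $\tO(1)$, and the setup and application work are
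\[
\sum_{s\ \rm dyadic}\frac{m'}{s^d}\,\tO(s^{(d-1)\omega})=\tO(m'\rho^\beta),\qquad
\sum_{s\ \rm dyadic}\frac{m'}{s^d}\,\tO(s^{2(d-1)})=\tO(m'\rho^{d-2}).
\]

\emph{Inversion of the pivots.} For a Hermitian pivot block $H$ with spectrum in $[\mu_-,\mu_+]$, put $X_0=I/\mu_+$ and $X_{k+1}=X_k(2I-HX_k)$. Then
\[
X_k=H^{-1}\big(I-(I-H/\mu_+)^{2^k}\big).
\]
After $k=O(\Lambda)$ steps, $X_k^{-1}-H$ is positive semidefinite and negligible. Using $X_k$ in place of $H^{-1}$ is exact elimination after adding $X_k^{-1}-H$ to the corresponding diagonal block of $H_\Omega$. A later pivot is a principal submatrix of a Schur complement of this modified matrix. It is therefore bounded below by $\mu_-I$ and above by the corresponding block of $H_\Omega$, so the argument applies to every pivot. We obtain an exact factorization of $H_\Omega$ plus a negligible, positive semidefinite, block diagonal matrix. This changes $H_\Omega^{-1}$ negligibly.
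\end{proof}

\begin{lemma}\label{lem:window}
Let Assumption \ref{ass1} hold, fix $\alpha\in(0,1/2)$, and let $L\le N$ be a power of two. Suppose that the $L$ matrices in \eqref{shift} have solvers with total setup work $W_0$ and total application work $\tO(mL)$. Then \eqref{iter}, run on consecutive windows, gives an $\varepsilon$-solution with work $W_0+\tO(mN)$ and depth $\tO(N/L)$.
\end{lemma}

\begin{proof}
We first recall the head-tail argument of \cite{WZZ}. If $\bm e^+=(I-\mathcal P_\alpha^{-1}\mathcal K)\bm e$, then $\mathcal P_\alpha\bm e^+=(\mathcal P_\alpha-\mathcal K)\bm e$, which reads
\[
e_n^+=\alpha S^n(e_L^+-e_L),\qquad 1\le n\le L.
\]
Thus $\|\bm e^+\|_\infty\le\frac{\alpha}{1-\alpha}\|\bm e\|_\infty$.

Now use the solvers in $\mathcal P_\alpha^{-1}$, and replace $\mathcal K$ by $\widetilde{\mathcal K}=I-B\otimes\widetilde S$. The iteration matrix changes negligibly, so its norm stays below a fixed constant less than one. After $O(\Lambda)$ iterations the map $\bm b\mapsto\bm u^k$ differs negligibly from $\widetilde{\mathcal K}^{-1}$. Since $\|\mathcal K^{-1}\|_\infty\le L$, it also differs negligibly from $\mathcal K^{-1}$. Including the FFTs, one window takes work $\tO(mL)$ and depth $\tO(1)$.

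All windows use the same solvers. We pass to the next window by adding $\widetilde S\widetilde y$ to its first datum, where $\widetilde y$ is the last computed value. Let $\zeta\le1$ bound $\|\widetilde S-S\|_E$ and the error of the window map from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. By stability, $\|y_n\|_E\le\|\bm b\|_1$, and the largest error $\epsilon_i$ on window $i$ satisfies
\[
\epsilon_i\le(1+3\zeta)\epsilon_{i-1}+4\zeta\|\bm b\|_1,\qquad\epsilon_0=0.
\]
Taking $\zeta\le\varepsilon/(12N)$ gives $\epsilon_i\le\varepsilon\|\bm b\|_1$ for all $i$.
\end{proof}

{\em Proof of Theorem \ref{thm:2d}.}
We have $1-|\lambda_j|\ge1-2^{-1/L}\ge1/(2L)$. By Lemmas \ref{lem:decay} and \ref{lem:nd} with $\rho=L$, each matrix in \eqref{shift} has a solver with setup work $\tO(mL^{\omega-2})$ and application work $\tO(m)$. Apply Lemma \ref{lem:window}. \endproof

\begin{remark}
The theorem covers energy-conserving schemes, such as Crank--Nicolson and the Gauss methods with skew-Hermitian $A$, and arbitrary data. If $N\asymp m^{1/2}$, global factorizations at the same total work would allow only $L\asymp N^{3-\omega}$. For $\omega=3$, localization therefore turns a bounded window into one of length $N^{1/2}$.
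\end{remark}

\section{Complexity of a filtered diagonalization in two and three dimensions}\label{sec3}
For $d=3$, Lemma \ref{lem:nd} charges $\tO(mL)$ for each system in \eqref{shift}, so we can afford only $\tO(1)$ of them per window. We show that this is enough under the following condition.

\begin{assumption}\label{ass2}
There are $\gamma\in(0,1]$ and $C_1\ge1$ such that
\[
\|S^n(I-S)\|_E\le C_1n^{-\gamma},\qquad 1\le n\le N .
\]
\end{assumption}

We say that an A-stable $\mathcal R$ with $\mathcal R(0)=1$ has \emph{dissipation of order $2r$} if, for some $c>0$,
\begin{equation}\label{diss}
1-|\mathcal R({\rm i}y)|\ge c\min\{1,|y|\}^{2r}\qquad\text{for all }y\in\mathbb R .
\end{equation}
This holds for some $r$ whenever $|\mathcal R({\rm i}y)|<1$ for $y\ne0$ and $|\mathcal R(\infty)|<1$. Implicit Euler has $r=1$, the third-order SDIRK method tested in \cite{WZZ} has $r=2$, and the $r$-stage Radau IIA method, of order $2r-1$, satisfies \eqref{diss}. If $A$ is accretive for the $E$-inner product, von Neumann's inequality gives
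\[
\|S^n(I-S)\|_E\le\sup_y|\mathcal R({\rm i}y)|^n|1-\mathcal R({\rm i}y)|\le C\sup_{0\le x\le1}xe^{-cnx^{2r}}=O(n^{-1/(2r)}).
\]
So Assumption \ref{ass2} holds with $\gamma=1/(2r)$, even when $A$ is skew-Hermitian.

\begin{theorem}\label{thm:damp}
Under Assumptions \ref{ass1} and \ref{ass2}, an $\varepsilon$-solution can be computed with work $\tO(mN)$ and depth $\tO(N^\sigma)$, where
\[
\sigma=\max\Big\{0,\frac{\omega-2-\gamma}{\omega-1}\Big\}\quad(d=2),\qquad
\sigma=1-\min\Big\{\gamma,\frac1{2\omega-3}\Big\}\quad(d=3).
\]
\end{theorem}

Without damping, regularity of the data can play the same role.

\begin{theorem}\label{thm:3d}
Let $d=3$, let Assumption \ref{ass1} hold, and fix an integer $\nu\ge1$. For each power of two $\ell$ with $\ell^{\max\{2,2\omega-3\}}\le N$, one can compute $\widetilde{\bm u}$ with work $\tO(mN)$ and depth $\tO(N/\ell)$ such that
\begin{equation}\label{regerr}
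\|\widetilde{\bm u}-\bm u\|_\infty\le\varepsilon\|\bm b\|_1+(8\ell)^\nu\sum_{n=1}^N\|(I-S)^\nu b_n\|_E .
\end{equation}
\end{theorem}

Both proofs replace a power $S^t$ by a low-pass polynomial in $S$. The polynomial is a Fej\'er filter, sharpened in the manner of Kaiser and Hamming \cite{KH77}. Let $J\ge2$ be a power of two with $J\asymp\Lambda$, where the constant is as large as the required accuracy demands. For a power of two $\ell$ and a multiple $t\le N$ of $J\ell$, define
\[
F(s)=s\Big(\frac{1+s+\dots+s^{\ell-1}}{\ell}\Big)^2,\qquad G(s)=s^\ell-F(s),
\]
\[
\psi_{\ell,t}=\Big(\sum_{i=J/2}^J\binom JiF^iG^{J-i}\Big)^{t/(J\ell)}.
\]
Then $\deg\psi_{\ell,t}<2t$, $\psi_{\ell,t}\psi_{\ell,t'}=\psi_{\ell,t+t'}$, and $\psi_{1,t}(s)=s^t$.

\begin{lemma}\label{lem:filter}
For $|s|=1$ we have $|\psi_{\ell,t}(s)|\le1$ and
\begin{equation}\label{pass}
|s^t-\psi_{\ell,t}(s)|\le\min\big\{1,\ t(4\ell|1-s|)^{J/2}\big\}.
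\end{equation}
For $|s|=e^{1/t}$ we have $|\psi_{\ell,t}(s)|\le e^2$, and $|\psi_{\ell,t}(s)|\le2^{-J}$ if also $\ell|1-s|\ge20$.
\end{lemma}

\begin{proof}
On the unit circle, $F=s^\ell x$ and $G=s^\ell(1-x)$, where $x=|F(s)|\in[0,1]$. Hence $\psi_{\ell,t}=s^t\phi(x)^{t/(J\ell)}$ with
\[
\phi(x)=\sum_{i\ge J/2}\binom Jix^i(1-x)^{J-i}\in[0,1],\qquad 1-\phi(x)\le2^J(1-x)^{J/2}.
\]
The polynomial $F$ is a convex combination of powers $s^k$ with $|k-\ell|<\ell$, so $1-x=|G|\le\ell|1-s|$. Together with $1-\phi^k\le k(1-\phi)$, this proves \eqref{pass}.

Let $|s|=e^{1/t}$. The maximum principle for $s^{-2t}\psi_{\ell,t}$ outside the unit disc gives the bound $e^2$. Also $|s|^\ell\le e^{1/2}$. If $\ell|1-s|\ge20$, then
\[
|F(s)|=\frac{|s|\,|1-s^\ell|^2}{\ell^2|1-s|^2}\le\frac{e^{1/2}(1+e^{1/2})^2}{400}<\frac1{32},\qquad|G(s)|\le2 .
\]
Thus $|F^iG^{J-i}|\le4^{-J}$ for $i\ge J/2$. The sum defining $\psi_{\ell,t}$ has modulus at most $2^{-J}$, and so do its powers.
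\end{proof}

If a polynomial satisfies $|f(s)|\le a|1-s|^k$ on the unit circle, then $f=(1-s)^kf_1$ for a polynomial $f_1$ with $|f_1|\le a$ there. By von Neumann's inequality,
\begin{equation}\label{factor}
\|f(S)v\|_E\le a\|(I-S)^kv\|_E .
\end{equation}

The next lemma evaluates $\psi_{\ell,t}(S)$ by one $\alpha$-circulant solve from which most frequencies are dropped. Frequencies are dropped in a similar way in convolution quadrature with band-limited data \cite{BS08}, and sums of resolvents serve as large time steps in \cite{HBMW}.

\begin{lemma}\label{lem:prune}
Under Assumption \ref{ass1}, $\psi_{\ell,t}(S)$ can be applied with negligible operator error and work $\tO(mt^{d-1}/\ell)$, after a setup of work $\tO(mt^{1+\beta}/\ell)$. Setup and application have depth $\tO(1)$.
\end{lemma}

\begin{proof}
Take $L=Jt$ and $\alpha=e^{-J}$ in \eqref{shift}, so that $|\lambda_j|=e^{-1/t}\le1-1/(2t)$. Since $\deg\psi_{\ell,t}<L$, partial fractions give
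\[
\psi_{\ell,t}(S)(I-\alpha S^L)^{-1}=\frac1L\sum_{j=0}^{L-1}\psi_{\ell,t}(1/\lambda_j)\,(Q-\lambda_jP)^{-1}Q .
\]
In the $E$-norm, the left side differs from $\psi_{\ell,t}(S)$ by at most $\alpha/(1-\alpha)$. Each matrix $(Q-\lambda_jP)^{-1}Q=(I-\lambda_jS)^{-1}$ has $E$-norm at most $2t$. By Lemma \ref{lem:filter}, dropping all terms with $\ell|1-1/\lambda_j|\ge20$ changes the sum by at most $2t\,2^{-J}$. Both errors are negligible.

Since $|1-1/\lambda_j|\ge2|\arg\lambda_j|/\pi$, only $O(L/\ell)=\tO(t/\ell)$ terms remain, and their weights are at most $e^2/L$ in modulus. For each of them use Lemmas \ref{lem:decay} and \ref{lem:nd} with $\rho=t$.
\end{proof}

To recover all time levels from large steps, we use the parallel prefix recursion of Brent and Kung \cite{BK82}. Suppose that a substitute $T_\tau$ for $S^\tau$ is available for every power of two $\tau<N$. Then proceed as follows:
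\begin{equation}\label{prefix}
\begin{cases}
\text{form } b_n'=T_1b_{2n-1}+b_{2n},\quad 1\le n\le N/2;\\
\text{compute } \widetilde y_2,\widetilde y_4,\dots \text{ recursively from } \bm b' \text{ with } T_2,T_4,\dots;\\
\text{set } \widetilde y_{2n+1}=T_1\widetilde y_{2n}+b_{2n+1},\quad 0\le n<N/2,\quad\widetilde y_0=0 .
\end{cases}
\end{equation}
A problem of length one returns its datum. The map $T_\tau$ is applied at most $N/\tau$ times, in two parallel rounds. By induction on $N$,
\begin{equation}\label{paths}
\widetilde y_n=\sum_{j\le n}\Phi_{nj}b_j,
\end{equation}
where $\Phi_{nj}$ is a product of at most $2\log_2N$ maps $T_\tau$ whose indices add up to $n-j$. If each $T_\tau$ takes work $\tO(m\tau)$, then \eqref{prefix} takes work $\tO(mN)$. Its depth is $\tO(1)$ times the largest depth of a $T_\tau$.

{\em Proof of Theorem \ref{thm:damp}.}
The first half of a step of length $2\tau$ damps the high frequencies, so the second half may be filtered. For a power of two $\tau$ with $J\le\tau<N$, let $\ell_*(\tau)$ be the largest power of two not exceeding
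\[
\max\{1,\ (2\tau/J)^\gamma/(16C_1)\}.
\]
Then $J\ell_*(\tau)\le\tau$ and $\tau^\gamma/\ell_*(\tau)=\tO(1)$. We claim that every power of two $\ell\le\ell_*(\tau)$ satisfies
\begin{equation}\label{half}
\|\psi_{\ell,\tau}(S)S^\tau-S^{2\tau}\|_E\le\tau2^{-J}.
\end{equation}
For $\ell=1$ the left side vanishes. For $\ell>1$, \eqref{pass} and \eqref{factor} bound it by
\[
\tau(4\ell)^{J/2}\big\|\big((I-S)S^{2\tau/J}\big)^{J/2}\big\|_E
\le\tau\big(4\ell C_1(2\tau/J)^{-\gamma}\big)^{J/2}\le\tau4^{-J/2}.
\]

For each $\tau$ we choose below powers of two $\ell\le\ell_*(\tau)$ and $t\in[J\ell,\tau]$. Let $U_\tau$ consist of $\tau/t$ successive applications of the approximation of $\psi_{\ell,t}(S)$ from Lemma \ref{lem:prune}. As $\|\psi_{\ell,t}(S)\|_E\le1$, the map $U_\tau$ differs negligibly from $\psi_{\ell,\tau}(S)$. Define
\[
T_\tau=\widetilde S^{\,\tau}\quad(\tau\le J),\qquad T_{2\tau}=U_\tau T_\tau\quad(\tau\ge J).
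\]
We have $T_{2\tau}-S^{2\tau}=U_\tau(T_\tau-S^\tau)+(U_\tau S^\tau-S^{2\tau})$. Here $\|U_\tau\|_E\le2$, and the last term is negligible by \eqref{half}. There are at most $\log_2N$ doublings, so every $T_\tau-S^\tau$ is negligible. By \eqref{paths}, the recursion \eqref{prefix} gives an $\varepsilon$-solution.

It remains to show that each $U_\tau$ has setup work $\tO(mN)$, application work $\tO(m\tau)$ and depth $\tO(N^\sigma)$. The same bounds then hold for $T_\tau$.

For $d=3$, let $\ell$ be the largest power of two not exceeding $\min\{\ell_*(\tau),N^{1/\beta}\}$, and let $t=J\ell$. The setup work is $\tO(m\ell^\beta)=\tO(mN)$. The application work is $(\tau/t)\,\tO(m\ell)=\tO(m\tau)$. The depth is
\[
\tO(\tau/\ell)=\tO(N^{1-\gamma}+N^{1-1/\beta}),\qquad\beta=2\omega-3 .
\]

For $d=2$, let $\ell=\ell_*(\tau)$, and let $t$ be the largest power of two not exceeding
\[
\min\big\{\tau,\ \max\{J\ell,(N\ell)^{1/(\omega-1)}\}\big\}.
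\]
The setup work is $\tO(mt^{\omega-1}/\ell)=\tO(m\ell^{\omega-2}+mN)=\tO(mN)$. The application work is $\tO(m\tau/\ell)$. Since $\gamma\le\omega-1$, the depth is
\[
\tO(\tau/t)=\tO\big(1+\tau(N\tau^\gamma)^{-1/(\omega-1)}\big)=\tO\big(1+N^{1-(1+\gamma)/(\omega-1)}\big).
\]
These are the stated exponents. \endproof

{\em Proof of Theorem \ref{thm:3d}.}
Choose $J$ so that also $J/2\ge\max\{\nu,\log_2N\}$. For $\tau<J\ell$ let $T_\tau=\widetilde S^{\,\tau}$. For $\tau\ge J\ell$ let $T_\tau$ consist of $\tau/(J\ell)$ applications of the approximation of $\psi_{\ell,J\ell}(S)$. The setup work is $\tO(m\ell^\beta)=\tO(mN)$. Each $T_\tau$ has work $\tO(m\tau)$ and depth $\tO(\ell+N/\ell)=\tO(N/\ell)$.

Up to a negligible error, $\Phi_{nj}$ in \eqref{paths} is either $S^{n-j}$ or $S^{n-j-t}\psi_{\ell,t}(S)$ for some $t\le n-j$. For $|s|=1$ and $x=8\ell|1-s|$, \eqref{pass} gives
\[
|s^t-\psi_{\ell,t}(s)|\le\min\{1,N2^{-J/2}x^{J/2}\}\le x^\nu .
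\]
Apply \eqref{factor} to each $b_j$ and sum over $j$. \endproof

\begin{remark}
Let $A$ be accretive and let $\mathcal R$ be A-stable of order $p\ge2$. Then $(1-\mathcal R(z))/z$ is bounded on $\re z\ge0$, so
\[
\|(I-S)^{p+1}v\|_E\le C\Delta t^{p+1}\|A^{p+1}v\|_E .
\]
Take $\nu=p+1$ and let $\ell$ be the largest power of two not exceeding $N^{1/(p+1)}$. The depth is $\tO(N^{p/(p+1)})$, and the last term in \eqref{regerr} is at most
\[
CT\Delta t^p\sum_n\|A^{p+1}b_n\|_E .
\]
For $g=0$ this is bounded by $CT\Delta t^p\|A^{p+1}y(0)\|_E$, which is the classical bound for the time discretization error itself \cite{BT79}. For Crank--Nicolson the depth is $\tO(N^{2/3})$.
\end{remark}

\section{Complexity of iteration \eqref{iter} for the acoustic wave equation}\label{sec4}
We return to the unfiltered iteration and consider $u_{tt}=\nabla\cdot(c(x)^2\nabla u)+f$. Let $\mathcal L$ be the positive semidefinite graph Laplacian of the periodic grid, and let $\preceq$ denote the order of Hermitian matrices.

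\begin{assumption}\label{ass3}
The side $n_x$ is a power of two, and $u$ has one unknown per site. Moreover,
\[
Z:=\Delta tA=\begin{bmatrix}0&D^*\\-D&0\end{bmatrix},\qquad c_2\mathcal L\preceq D^*D\preceq C_2\mathcal L,
\]
where $D$ has range $O(1)$ and $c_2,C_2>0$ are constants. Finally, $S=\mathcal R(Z)$ for a fixed A-stable $\mathcal R$ with dissipation of order $2r$.
\end{assumption}

Here $D$ is $\Delta t$ times a discretization of $c\nabla$. With forward differences, the conditions on $D$ hold if $\Delta t$ is comparable to the mesh size and $c$ lies between two positive constants. The spatial discretization conserves energy. Assumption \ref{ass1} holds with $E=I$.

\begin{theorem}\label{thm:wave}
Let Assumption \ref{ass3} hold, with $r\le2$ if $d=3$, and fix $\alpha\in(0,1/2)$. Put
\[
\kappa=\max\Big\{0,\ \beta-\frac{d+1+\beta}{2r}\Big\}.
\]
Then iteration \eqref{iter} on windows of length $L\asymp N^{1/(1+\kappa)}$ can be implemented to give an $\varepsilon$-solution with work $\tO(mN)$ and depth $\tO(N^{\kappa/(1+\kappa)})$. With ordinary matrix multiplication, the depth is $\tO(1)$ for $d=2$, $r\le2$ and for $d=3$, $r=1$.
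\end{theorem}

We first bound the cost of one complex-shift problem in terms of its wave number and relative absorption. The reduction to a coarse grid is an algebraic version of local subscale correction for the Helmholtz equation \cite{Pet17}.

\begin{lemma}\label{lem:helm}
Let Assumption \ref{ass3} hold. Let $\re\eta>0$, $\theta:=|\eta|=O(1)$ and $1/\re\eta=O(N)$, and put $\xi=\re\eta/\theta$. Then $D^*D+\eta^2I$ and $Z+\eta I$ have solvers with
\[
\text{setup work }\ \tO(m+m\theta^d\xi^{-\beta}),\qquad
\text{application work }\ \tO(m+m\theta^d\xi^{-(d-2)}).
\]
\end{lemma}

\begin{proof}
Put $M=D^*D+\eta^2I$. The system $(Z+\eta I)(v_1,v_2)=(f_1,f_2)$ is equivalent to
\[
Mv_1=\eta f_1-D^*f_2,\qquad v_2=(f_2+Dv_1)/\eta .
\]
So it suffices to treat $M$, and $\eta M^{-1}$ is a block of $(Z+\eta I)^{-1}$. Since $Z$ is skew-Hermitian, $\|M^{-1}\|\le1/(\theta\re\eta)$. The matrix $(Z+\eta I)^*(Z+\eta I)$ has range $O(1)$ and condition number $O((\re\eta)^{-2})$. As in \cite{DMS84}, Chebyshev approximation of degree $O(\Lambda/\re\eta)$ gives its inverse with negligible error. Hence
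\begin{equation}\label{Mrange}
M^{-1}\text{ differs negligibly from a matrix of range }\tO(1/\re\eta).
\end{equation}

\emph{A definite auxiliary problem.} Put $\mu=2\theta^2$. Let $a$ be the largest power of two with $a\le n_x$ and $4c_2a^{-2}\ge\mu$, or $a=1$ if there is none. Unless $a=n_x$, we have $a^{-2}=O(\mu)$. Tile the grid by cubes of side $a$. Let the columns of $U$ be their normalized indicator vectors, and put $\Pi=UU^*$.

The smallest nonzero Laplacian eigenvalue of a path with $a\ge2$ vertices is $4\sin^2(\pi/(2a))\ge4a^{-2}$. Dropping the edges between cubes and the periodic edges therefore gives $\mathcal L\succeq4a^{-2}(I-\Pi)$. For $a=1$ we have $\Pi=I$. In both cases
\[
H:=D^*D+\mu\Pi\succeq\mu I,\qquad\text{and so}\qquad
\tfrac12(c_2\mathcal L+\mu I)\preceq H\preceq C_2\mathcal L+\mu I .
\]
Let $M_0=H+\eta^2I=M+\mu\Pi$. Since $|\eta^2|=\mu/2$, the Hermitian part of $M_0$ is at least $H/2$. Thus
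\[
(\mathcal L+\mu I)^{-1/2}M_0(\mathcal L+\mu I)^{-1/2}
\]
has bounded norm and a Hermitian part bounded below by a positive constant. Damped Richardson iteration for $M_0$, preconditioned by $\mathcal L+\mu I$, therefore converges at a fixed rate. The FFT inverts the preconditioner, so $M_0$ has a solver of work $\tO(m)$.

\emph{The coarse problem.} Define $M_c=I-\mu U^*M_0^{-1}U$. The identity $M^{-1}-M_0^{-1}=\mu M_0^{-1}\Pi M^{-1}$ gives
\begin{equation}\label{wood}
M_c^{-1}=I+\mu U^*M^{-1}U,\qquad
M^{-1}=M_0^{-1}+\mu M_0^{-1}UM_c^{-1}U^*M_0^{-1}.
\end{equation}
In particular $\|M_c\|\le3$ and $\|M_c^{-1}\|\le1+2/\xi$, and it remains to find a solver for $M_c$. If $a=n_x$, then $M_c$ is a scalar, computed by one solve with $M_0$. Assume $a<n_x$. The coarse grid of cubes has $m'=m/a^d=O(m\theta^d)$ sites. By \eqref{Mrange} and \eqref{wood}, $M_c^{-1}$ differs negligibly from a matrix of coarse range $\tO(1+1/(a\re\eta))=\tO(1/\xi)$.

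\emph{Decay of $M_c$.} Fix a cube $\Omega$, and let $\varphi(x)=c_3\operatorname{dist}(x,\Omega)/a$ with a small constant $c_3>0$. Regard $e^{\varphi}$ as a diagonal matrix. The Hermitian parts of $e^\varphi M_0e^{-\varphi}$ and $M_0$ differ by the matrix with entries
\[
H_{xy}\big(\cosh(\varphi(x)-\varphi(y))-1\big).
\]
The matrix $D^*D$ has bounded entries and range $O(1)$. The matrix $\Pi$ has nonnegative entries with row sums one, and $\varphi$ varies by at most $c_3$ on a cube. By the row-sum bound, the difference has norm $O(c_3^2(a^{-2}+\mu))$, which is at most $\mu/4$ for small $c_3$. The Hermitian part of $e^\varphi M_0e^{-\varphi}$ is then at least $\mu I/4$, so $\|e^\varphi M_0^{-1}e^{-\varphi}\|\le4/\mu$. Consequently, an entry of $M_c$ between cubes at coarse distance $k\ge1$ is at most $4e^{-c_3(k-1)}$ in modulus.

\emph{Assembly of $M_c$.} Let $w\asymp\Lambda$ be a sufficiently large power of two. If the coarse grid has side at most $w$, compute all columns of $M_c$. Otherwise, color the coarse sites by their residues modulo $w$, and apply $M_c$ to the indicator vector of each color. If $\operatorname{dist}(x,y)<w/2$, every other site with the color of $y$ is farther than $w/2$ from $x$. So component $x$ of the corresponding product equals $(M_c)_{xy}$ up to a negligible error. Set all other entries to zero.

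This takes at most $w^d$ parallel solves with $M_0$, hence work $\tO(m)$. It gives a matrix of range $O(\Lambda)$ that differs negligibly from $M_c$, and whose inverse therefore differs negligibly from $M_c^{-1}$. Apply Lemma \ref{lem:nd} to it with $\rho=1/\xi$, and insert the result in \eqref{wood}.
\end{proof}

\begin{remark}
For small $\xi$, the ratio of the imaginary to the real part of the shift $\eta^2$ is about $2\xi$ in modulus. This is the ratio discussed in the last section of \cite{WZZ}. For $\omega=3$ the work is nearly linear as long as $\xi\gtrsim\theta^2$ for $d=2$, or $\xi\gtrsim\theta$ for $d=3$. The ratio may therefore tend to zero with the wave number per cell.
\end{remark}

{\em Proof of Theorem \ref{thm:wave}.}
Let $s=\deg\mathsf q$. Since $|\mathcal R(\infty)|<1$ by \eqref{diss}, we can factor
\[
\mathsf q(z)-\lambda_j\mathsf p(z)=\mathsf c_j\prod_{i=1}^s(z+\eta_{ji}),\qquad |\mathsf c_j|\asymp1,\quad|\eta_{ji}|=O(1),
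\]
uniformly in $j$ and $L$. Each system in \eqref{shift} is thus solved by $s=O(1)$ successive solves with matrices $Z+\eta_{ji}I$. Repeated roots cause no difficulty.

Let $\eta=\eta_{ji}$ and $y=\operatorname{Im}\eta$. Then $\mathcal R(-\eta)=1/\lambda_j$ has modulus greater than one, so $\re\eta>0$ by A-stability. The function $\mathcal R$ is Lipschitz on a strip $|\re z|\le c_4$. If $\re\eta\le c_4$, then \eqref{diss} and $y=O(1)$ give
\[
C\re\eta\ge|\mathcal R(-\eta)|-|\mathcal R(-{\rm i}y)|
=\big(|\lambda_j|^{-1}-1\big)+\big(1-|\mathcal R(-{\rm i}y)|\big)\ge\frac1{2L}+c|y|^{2r}.
\]
Since $|\eta|^{2r}=O(|y|^{2r}+\re\eta)$, it follows that
\begin{equation}\label{absorb}
\re\eta\ge c'\big(|\eta|^{2r}+1/L\big).
\end{equation}
If $\re\eta>c_4$, then \eqref{absorb} holds trivially.

Next we count the roots. If $|\eta_{ji}|\le x\le c_4$, then $|1/\lambda_j-1|=O(x)$, which holds for $O(1+Lx)$ indices $j$. By \eqref{absorb}, all roots have modulus at least $c'/L$. They therefore fall into $O(\Lambda)$ dyadic classes $|\eta|\asymp x$ with $x=O(1)$. Each class has $O(Lx)$ members, and these satisfy $1/\xi=O\big(x/(x^{2r}+1/L)\big)$. For fixed $k\ge0$ we obtain
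\begin{equation}\label{sum}
\sum_{j,i}\theta_{ji}^d\,\xi_{ji}^{-k}
\le CL\sum_{x\ \rm dyadic}\frac{x^{d+1+k}}{(x^{2r}+1/L)^k}
=\tO\big(L^{1+\max\{0,\,k-(d+1+k)/(2r)\}}\big).
\end{equation}
The last step uses $x\le(x^{2r}+1/L)^{1/(2r)}$ in the numerator.

Take $k=d-2$ in \eqref{sum}. The maximum vanishes for $d=2$, and for $d=3$ with $r\le2$. By Lemma \ref{lem:helm}, the total application work is then $\tO(mL)$. Taking $k=\beta$ shows that the total setup work is $\tO(mL^{1+\kappa})=\tO(mN)$. Lemma \ref{lem:window} completes the proof. For $\omega=3$ we have $\kappa=\max\{0,1-2/r\}$ if $d=2$, and $\kappa=\max\{0,3-7/(2r)\}$ if $d=3$. \endproof

\section{Conclusion and discussion}\label{sec5}
We have bounded the full cost of diagonalization-based PinT algorithms, including the construction and use of the shifted solvers. For the local, time-independent schemes of Assumption \ref{ass1}, stability alone gives a polynomial reduction in depth at nearly linear work in two dimensions. In three dimensions, damping of any algebraic order gives the same conclusion. For the acoustic problem of Assumption \ref{ass3} in two dimensions, the third-order SDIRK and Radau IIA methods can be run in polylogarithmic depth at nearly linear work. Three issues remain.

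The first is the undamped three-dimensional case. Theorem \ref{thm:3d} reaches the accuracy of the time discretization for regular data, but it does not reach an arbitrary tolerance for arbitrary data. We do not know whether that is possible with work $\tO(mN)$ and depth $N^{\sigma}$ for some $\sigma<1$.

The second is optimality. We prove no lower bounds on the depth. If the exponent of matrix multiplication is two, Theorem \ref{thm:2d} gives every positive $\sigma$. A polynomial lower bound on the depth at nearly linear work in two dimensions would therefore show that this exponent exceeds two.

The third is implementation. Our model ignores communication and roundoff, and we have not tried to keep the powers of $\Lambda$ small. The normal equations in Lemma \ref{lem:nd} square the condition number, so a practical code would probably use local $QR$ or $LU$ factorizations. We report no numerical experiments, and the problem sizes at which these algorithms overtake time stepping remain to be measured.

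\end{document}
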